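# A SHORT CONVERGENCE PROOF FOR THE DOUBLE INERTIAL PARAMETERS FORWARD-BACKWARD SPLITTING METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jolaoso, Shehu, Yao, and Xu studied forward-backward splitting with two constant inertial parameters $\theta\ge0\ge\delta$ in a real Hilbert space. Under a system of inequalities on the parameters, they proved weak convergence to a zero of the sum of an $\alpha$ co-coercive operator and a maximal monotone operator, provided that a zero exists. We give a short proof of their theorem. A linear change of variable reduces it to the expansion of one square, the triangle inequality, and the Cauchy–Schwarz inequality. The proof needs only that $s=\theta+|\delta|<1/3$ and that the step size satisfies $0<\lambda<2\alpha(1-3s)/(1-s)^2$. These conditions are strictly weaker than the original ones.

**Keywords.** Averaged mapping; Forward-backward splitting; Krasnosel'skiĭ–Mann iteration; Two-step inertia; Weak convergence.

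## 1. Introduction

Throughout, $H$ is a real Hilbert space, $A:H\to H$ is $\alpha$ co-coercive, and $B:H\to2^H$ is maximal monotone. We consider the inclusion

$$\text{find } x\in H \text{ such that } 0\in Ax+Bx, \tag{1.1}$$

which we assume to be solvable. The forward-backward method (see Passty [12]) approaches a solution by iterating

$$T:=(I+\lambda B)^{-1}(I-\lambda A),\qquad 0<\lambda<2\alpha. \tag{1.2}$$

Inertial methods apply $T$ at an extrapolated point. One-step extrapolation for monotone inclusions goes back to Alvarez and Attouch [1], and Maulén, Fierro, and Peypouquet [10] give a concise treatment for fixed point iterations. Combettes and Glaudin [3] allow affine combinations of the whole orbit, under a summability condition on the iterates. Iyiola and Shehu [8] studied the proximal point method with the two-step extrapolation

$$w^k=x^k+\theta(x^k-x^{k-1})+\delta(x^{k-1}-x^{k-2}),\qquad \theta\ge0\ge\delta. \tag{1.3}$$

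Jolaoso, Shehu, Yao, and Xu [9, Theorem 3.1] then proved that $x^{k+1}=Tw^k$ converges weakly to a solution of (1.1) under conditions on the parameters alone. These conditions are recalled in (3.2)–(3.4) below.

**Motivation and Innovation.** The proof in [9] follows the distances from three consecutive iterates to a solution. They enter with coefficients of both signs. That proof therefore builds two Lyapunov sequences, checks their nonnegativity and the signs of two further coefficients, and adapts Opial's argument to a combination of three distances. Parts of this scheme recur in later work on two-step inertia [7, 13], and we know of no shorter proof of the theorem in the literature.

We combine the three iterates *before* taking a distance. The point

$$z^k=t\,(x^k-\theta x^{k-1}-\delta x^{k-2}),\qquad t=\frac1{1-\theta-\delta}, \tag{1.4}$$

satisfies $z^{k+1}=z^k+t(Tw^k-w^k)$. This is a Krasnosel'skiĭ–Mann step without inertia, except that the residual is evaluated at $w^k$ instead of $z^k$. The triangle inequality bounds the errors $z^k-w^k$ by the residuals in the $\ell^2$ norm, and the textbook convergence argument then applies.

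The devices used here have precedents. For $\delta=0$, (1.4) is the auxiliary point used for the heavy-ball method by Ghadimi, Feyzmahdavian, and Johansson [5, proof of Theorem 1]. They control the resulting cross term by function values, which are unavailable for (1.1). Absorbing the error of a misplaced residual through a step size restriction is familiar from asynchronous fixed point iterations [6, 14]. Estimates in truncated $\ell^2$ norms come from the small-gain method of control theory [4].

Combining these devices gives the following contributions.

- We give a short proof of [9, Theorem 3.1] for all its admissible parameters and all starting points, using no result of [9].
- We replace the conditions of [9] by the strictly weaker Assumption 3.2, in which $\theta\ge0$ and $\delta\le0$ appear only through $\theta+|\delta|$.

**Organization.** Section 2 records two textbook facts. Section 3 contains the proof, a comparison with earlier arguments, and the proximal gradient case. Section 4 concludes.

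## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence and $F(T)$ for the fixed point set of $T$. For a sequence $v=\{v^k\}$ in $H$, put

$$\|v\|_n:=\Big(\sum_{k=1}^n\|v^k\|^2\Big)^{1/2}.$$

This is the norm of $(v^1,\dots,v^n)$ in $H^n$, so it satisfies the triangle inequality.

**Definition 2.1.** An operator $A:H\to H$ is *$\alpha$ co-coercive*, with $\alpha>0$, if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ for all $x,y\in H$. A mapping $T:H\to H$ is *$\beta$-averaged*, with $0<\beta<1$, if $I+\beta^{-1}(T-I)$ is nonexpansive.

A $\beta$-averaged mapping is itself nonexpansive. For $p\in F(T)$ and $w\in H$, expanding $\|w-p+\beta^{-1}(Tw-w)\|^2\le\|w-p\|^2$ gives

$$2\langle w-p,\,Tw-w\rangle\le-\frac1\beta\|Tw-w\|^2. \tag{2.1}$$

The following fact is also the starting point of [9].

**Lemma 2.1** ([2, Proposition 26.1]). *Let $A$ be $\alpha$ co-coercive, let $B$ be maximal monotone, and let $0<\lambda<2\alpha$. Then the mapping $T$ in (1.2) satisfies $F(T)=(A+B)^{-1}(0)$ and is $\beta$-averaged with*

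$$\beta:=\frac{2\alpha}{4\alpha-\lambda}\in\Big(\frac12,1\Big).$$

The second fact is Opial's argument [11].

**Lemma 2.2.** *Let $T:H\to H$ be nonexpansive with $F(T)\neq\emptyset$. If $Tw^k-w^k\to0$ and $\{\|w^k-p\|\}$ converges for every $p\in F(T)$, then $\{w^k\}$ converges weakly to a point of $F(T)$.*

*Proof.* The sequence is bounded. Since $T$ is nonexpansive and $Tw^k-w^k\to0$, every weak subsequential limit lies in $F(T)$, by the demiclosedness principle [2, Corollary 4.28]. If $p,q$ are two such limits, then $\|w^k-q\|^2-\|w^k-p\|^2$ converges, and hence so does $\langle w^k,p-q\rangle$. Thus $\langle p,p-q\rangle=\langle q,p-q\rangle$, that is, $p=q$. □

## 3. Main Results

The problem and the algorithm are those of [9]. From now on, $T$ and $\beta$ are as in Lemma 2.1.

**Assumption 3.1.** The operator $A$ is $\alpha$ co-coercive, $B$ is maximal monotone, and $(A+B)^{-1}(0)\ne\emptyset$.

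**Algorithm 1** ([9]). Fix $\theta\ge0$, $\delta\le0$, $\lambda\in(0,2\alpha)$, and any $x^{-1},x^0,x^1\in H$. For $k=1,2,\dots$, set

$$\begin{cases}w^k=x^k+\theta(x^k-x^{k-1})+\delta(x^{k-1}-x^{k-2}),\\ x^{k+1}=Tw^k.\end{cases}$$

**Assumption 3.2.** The number $s:=\theta+|\delta|=\theta-\delta$ satisfies

$$s<1\qquad\text{and}\qquad \beta(1-s+2s^2)<(1-s)^2. \tag{3.1}$$

Since $1/\beta=2-\lambda/(2\alpha)$, this says that $s<1/3$ and $\lambda<2\alpha(1-3s)/(1-s)^2$.

The conditions imposed in [9] are

$$0\le\theta<\min\Big\{\frac13,\frac{1-\beta}{1+\beta}\Big\}, \tag{3.2}$$

$$\max\Big\{-\frac{1-\beta-\theta-\beta\theta}{1-\beta},\ \frac{\beta\theta(1+\theta)-(1-\beta)(1-\theta)^2}{1+\theta}\Big\}<\delta\le0, \tag{3.3}$$

$$\beta\theta(1+\theta)-(1-\beta)(1-\theta)^2<(2\theta-\beta+2)\delta+(1-2\beta)\delta^2. \tag{3.4}$$

**Lemma 3.1.** *Conditions (3.2)–(3.4) imply Assumption 3.2.*

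*Proof.* The first bound in (3.3) gives $\delta>\frac{1+\beta}{1-\beta}\theta-1\ge\theta-1$, so $s<1$. Collecting the terms with $\beta$ on the left turns (3.4) into

$$\beta\,(1-s+2s^2+4\theta\delta)<(1-s)^2+4\theta\delta. \tag{3.5}$$

Since $(1-\beta)\theta\delta\le0$, (3.1) follows. □

Write $r^k:=x^{k+1}-w^k=Tw^k-w^k$ for the residual. The next lemma concerns only the linear extrapolation (1.3) and uses no property of the mapping $T$.

**Lemma 3.2.** *Let Assumption 3.2 hold, let $\{x^k\}$ and $\{w^k\}$ come from Algorithm 1, and define $t$ and $z^k$ by (1.4). Then $t>0$, and there are constants $c,\tau\ge0$ such that, for all $k,n\ge1$,*

$$z^{k+1}=z^k+tr^k,\qquad \|z-w\|_n\le\tau\,(\|r\|_n+c),\qquad t+2\tau<\frac1\beta. \tag{3.6}$$

*Proof.* Since $1-\theta-\delta=1-s+2|\delta|$, we have $0<t\le1/(1-s)$. Put

$$d^k:=x^k-x^{k-1}\quad(k\ge0),\qquad u^k:=w^k-x^k=\theta d^k+\delta d^{k-1}\quad(k\ge1).$$

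Then $d^{k+1}=u^k+r^k$, so $z^{k+1}-z^k=t(d^{k+1}-u^k)=tr^k$. Moreover, $z^k-x^k=t(u^k+\delta d^k)$ and $t-1=t(\theta+\delta)$, so

$$z^k-w^k=t\big(\delta d^k+(\theta+\delta)u^k\big). \tag{3.7}$$

Let $D_n:=\big(\sum_{k=0}^{n+1}\|d^k\|^2\big)^{1/2}$ and $c:=\|d^0\|+\|d^1\|$. The triangle inequality gives $\|u\|_n\le sD_n$, and then

$$D_n\le c+\|u+r\|_n\le c+sD_n+\|r\|_n.$$

Thus $D_n\le(\|r\|_n+c)/(1-s)$. From (3.7) and $|\theta+\delta|\le s$, we get

$$\|z-w\|_n\le t(|\delta|+s^2)D_n\le\tau(\|r\|_n+c),\qquad \tau:=\frac{t(|\delta|+s^2)}{1-s}.$$

Finally, $t(1-s+2|\delta|)=1$, $t\le1/(1-s)$, and (3.1) give

$$t+2\tau=\frac{1+2ts^2}{1-s}\le\frac{1-s+2s^2}{(1-s)^2}<\frac1\beta.\qquad\square$$

**Theorem 3.1.** *Under Assumptions 3.1 and 3.2, the sequence $\{x^k\}$ of Algorithm 1 converges weakly to a point of $(A+B)^{-1}(0)$. In particular, this holds under Assumption 3.1 and (3.2)–(3.4), which is [9, Theorem 3.1].*

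*Proof.* Let $p\in F(T)=(A+B)^{-1}(0)$. By $z^{k+1}=z^k+tr^k$ and (2.1),

$$\begin{aligned}\|z^{k+1}-p\|^2-\|z^k-p\|^2&=2t\langle w^k-p,r^k\rangle+t^2\|r^k\|^2+2t\langle z^k-w^k,r^k\rangle\\&\le-t\Big(\frac1\beta-t\Big)\|r^k\|^2+\varepsilon_k,\end{aligned} \tag{3.8}$$

where $\varepsilon_k:=2t\|z^k-w^k\|\,\|r^k\|$. By the Cauchy–Schwarz inequality and (3.6), $\sum_{k=1}^n\varepsilon_k\le2t\tau(\|r\|_n+c)\|r\|_n$. Summing (3.8) over $k=1,\dots,n$ and dividing by $t$ therefore gives

$$\Big(\frac1\beta-t-2\tau\Big)\|r\|_n^2\le2\tau c\,\|r\|_n+\frac1t\|z^1-p\|^2.$$

The coefficient on the left is positive, so $\|r\|_n$ is bounded in $n$. By (3.6), so is $\|z-w\|_n$. Hence

$$r^k\to0,\qquad z^k-w^k\to0,\qquad \sum_{k\ge1}\varepsilon_k<\infty.$$

By (3.8), the nonnegative sequence $\|z^k-p\|^2+\sum_{j\ge k}\varepsilon_j$ is nonincreasing. Thus $\|z^k-p\|$ converges, and so does $\|w^k-p\|$. As $p\in F(T)$ was arbitrary, Lemma 2.2 gives $w^k\rightharpoonup x^*$ for some $x^*\in F(T)$. Therefore $x^{k+1}=w^k+r^k\rightharpoonup x^*$. The last assertion follows from Lemma 3.1. □

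**Remark 3.1.**

(i) The following steps of [9], in the numbering of that paper, are no longer needed:

- the three-point expansion (3.2) and the cross-term estimates (3.3)–(3.6);
- the construction of the Lyapunov sequences $\Gamma_k$ and $\bar\Gamma_k$, and the proofs that $\Gamma_k\ge0$, $c_1>0$, and $c_2>0$, in (3.8)–(3.14);
- the three-term version of Opial's argument, based on (3.17)–(3.19).

Here the only distance followed is $\|z^k-p\|$. Its square is automatically nonnegative, and Opial's argument applies in its usual form. The two results quoted without proof, averagedness of $T$ and demiclosedness, are both used in [9] as well.

(ii) For $\delta=0$, condition (3.1) is the known one-step condition [10, (18)]. Even in this case, our proof omits two steps of [10, Theorem 4]: the nonnegativity argument for a Lyapunov sequence, and the summation of the positive parts of the increments of $\|x^k-p\|^2$. That paper also covers variable parameters, which we do not treat.

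(iii) Assumption 3.2 is strictly weaker than (3.2)–(3.4). Take $\lambda=2\alpha/5$, so that $\beta=5/9$, and $\theta=-\delta=3/20$. Then $(1-s)^2-\beta(1-s+2s^2)=1/900$, while $4(1-\beta)\theta\delta=-1/25$. Hence (3.1) holds, but (3.5), which is equivalent to (3.4), fails.

(iv) The convergence proof under (3.1) applies unchanged to any $\beta$-averaged mapping $T:H\to H$ with a fixed point. For $\beta=1/2$, as in the proximal point and Douglas–Rachford methods, (3.1) reads $\theta+|\delta|<1/3$.

As in [9], the theorem specializes to the problem of minimizing $f+g$ over $H$.

**Corollary 3.1.** *Let $f:H\to\mathbb R$ be convex and differentiable with an $L$-Lipschitz gradient, $L>0$. Let $g:H\to\mathbb R\cup\{+\infty\}$ be proper, convex, and lower semicontinuous, and suppose that $f+g$ has a minimizer. Let $\theta\ge0\ge\delta$ and $\lambda$ satisfy*

$$s=\theta+|\delta|<\frac13,\qquad 0<\lambda<\frac{2(1-3s)}{L(1-s)^2}.$$

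*Then, for any starting points and with $w^k$ as in (1.3), the iterates $x^{k+1}=\operatorname{prox}_{\lambda g}(w^k-\lambda\nabla f(w^k))$ converge weakly to a minimizer of $f+g$.*

*Proof.* The gradient $\nabla f$ is $1/L$ co-coercive by the Baillon–Haddad theorem, $\partial g$ is maximal monotone with $(I+\lambda\partial g)^{-1}=\operatorname{prox}_{\lambda g}$, and the zeros of $\nabla f+\partial g$ are the minimizers of $f+g$; see [2]. Since $1-3s\le(1-s)^2$, we have $\lambda<2/L$. Apply Theorem 3.1 with $A=\nabla f$, $B=\partial g$, and $\alpha=1/L$. □

## 4. Conclusion

In the variable (1.4), the double inertial forward-backward method is a Krasnosel'skiĭ–Mann iteration whose residual is evaluated at a nearby point. One $\ell^2$ estimate controls the discrepancy. This proves the weak convergence theorem of [9] in full, for constant parameters $\theta\ge0\ge\delta$ satisfying the weaker condition (3.1). The algorithm itself is unchanged, and we refer to [9] for numerical experiments.
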